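\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Rn}{{\mathfrak R}_n}
\newcommand{\Ball}{{\cal B}^s_{p,q}}

\begin{document}
\title{Distribution-Free Optimal Prediction in an Additive Functional Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Ruppert obtained the minimax prediction rate in the additive functional model when the unknown surface lies in a reproducing kernel Hilbert space and the predictor process satisfies an eigenvalue condition and a kurtosis condition. We determine the minimax rate with no condition on the predictor process, over every Besov ball $B^s_{p,q}$ with $1\le p,q\le\infty$ and $s>d/p$, where $d$ is the number of components of the process. The rate is $n^{-2r/(2r+1)}$ with
$r=\min\{(s+1/2)/(d+1),\ s/d,\ s+1/2-d/p\}$,
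except on two critical lines, where we find the exact additional power of $\log n$. One predictor attains all these rates without knowing the parameters of the ball, and it retains the guarantee of Wang and Ruppert. The errors need only a finite variance. When $p<2$, every linear predictor is slower by a power of $n$. This includes the roughness-regularized predictor with any kernel.\\

\noindent{\it Keywords}: Adaptive estimation, Besov space, functional regression, metric entropy, minimax rate of convergence.
\end{abstract}

\section{Introduction}

The standard tool for regression on a random curve is the functional linear model, whose minimax prediction theory in a reproducing kernel Hilbert space (RKHS) was developed in \cite{CY}. In \cite{McL} and \cite{MWY}, the linear integrand was replaced by an unknown surface. This gives the additive functional model
\begin{equation}\label{model}
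Y_i=\eta_{F_0}(X_i)+\epsilon_i,\qquad \eta_F(X)=\int_0^1F\big(t,X(t)\big)\,dt,\qquad i=1,\ldots,n.
\end{equation}
The pairs $(Y_i,X_i)$ are i.i.d., with $\E(\epsilon_i|X_i)=0$ and $\E(\epsilon_i^2|X_i)\le\sigma^2$. Each $X_i$ is a measurable curve from $[0,1]$ to $[0,1]^d$, regarded as a random element of $L_1$. The usual case is $d=1$. We call the law $P$ of $X_i$ the design, and write $\|\cdot\|_P$ for the norm of $L_2(P)$. With $\eta_0=\eta_{F_0}$, the excess risk of a predictor $\tilde\eta$ is
$$\Rn=\|\tilde\eta-\eta_0\|_P^2 .$$

Wang and Ruppert \cite{WR} took $F_0$ in an RKHS ${\cal H}(K)$. Their result involves the eigenvalues $\rho_k$ of a kernel $C$ built from $K$ and $P$. These are also the eigenvalues of the second moment operator of $\Phi(X)=\int K(\cdot\,;(t,X(t)))dt$ in ${\cal H}(K)$. They showed that if $\rho_k\asymp k^{-2\alpha}$ and
\begin{equation}\label{kurt}
\E\,\eta_F(X)^4\le c\,\{\E\,\eta_F(X)^2\}^2\quad\mbox{for all }F\in L_2,
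\end{equation}
then the minimax rate over a ball of ${\cal H}(K)$ is $n^{-2\alpha/(2\alpha+1)}$. The result was extended to functional responses in \cite{RST18}. For a bounded kernel, the general theory of ridge regression \cite{CDV,MR} makes (\ref{kurt}) unnecessary. For diffusion predictors, signature approximations of related integral functionals are studied in \cite{Hor}.

The minimax results just described share two restrictions. The surface must lie in a Hilbert ball, and the exponent $\alpha$ is an assumption about the unknown design. We remove both restrictions. Let $F_0$ lie in a ball of the Besov space $B^s_{p,q}([0,1]^{d+1})$, where $1\le p,q\le\infty$ and $s>d/p$. This scale contains the Sobolev and H\"older spaces, as well as spaces of surfaces with creases or other local features. Put
\begin{equation}\label{r}
r=\min(r_1,r_2,r_3),\qquad r_1=\frac{s+1/2}{d+1},\quad r_2=\frac sd,\quad r_3=s+\frac12-\frac dp,
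\end{equation}
and
\begin{equation}\label{kappa}
\kappa=\begin{cases}
1-1/q&\mbox{if }p>2\mbox{ and }s=d/2,\\
(1/p-1/q)_+&\mbox{if }p<2\mbox{ and }s=(d+1)/p-1/2,\\
0&\mbox{otherwise.}\end{cases}
\end{equation}
We prove that the minimax excess risk over the ball and over all designs has the exact order
\begin{equation}\label{rate}
\delta_n^2=n^{-\frac{2r}{2r+1}}(\log n)^{\frac{2\kappa}{2r+1}},
\end{equation}
and that it is attained adaptively. When $s<d/p$, uniform consistency is impossible.

The passage from metric entropy to minimax rates is classical \cite{YB,RST17}. Our main work is to find the order of the entropy of the functionals $\eta_F$ under the worst design. To our knowledge, neither this entropy nor the rate (\ref{rate}) was previously known on the Besov scale.

Section 2 gives lower bounds for arbitrary predictors and for linear ones. Section 3 constructs the adaptive predictor and states the entropy theorem and the upper bound. Section 4 works out examples, Section 5 discusses what remains open, and Section 6 contains the proofs.

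\section{Minimax Lower Bound}

We describe Besov balls through wavelets \cite{Mey}. Fix an integer $S>s$ and a compactly supported orthogonal wavelet basis of class $C^S$ on $\mathbb R^{d+1}$. Its elements at level $j\ge0$ are scaled as $\psi_\iota=\psi^e(2^j\cdot-\,l)$, and level $0$ includes the scaling functions. Let $\Lambda_j$ index those at level $j$ whose support meets the unit cube, so that $|\Lambda_j|\asymp2^{j(d+1)}$. For $F_\theta=\sum_j\sum_{\iota\in\Lambda_j}\theta_\iota\psi_\iota$ and $\theta_j=(\theta_\iota)_{\iota\in\Lambda_j}$, let
$$\|\theta\|_{s,p,q}=\Big\|\big(2^{j(s-(d+1)/p)}\|\theta_j\|_p\big)_{j\ge0}\Big\|_q,\qquad
\Ball(R)=\{F_\theta:\|\theta\|_{s,p,q}\le R\}.$$
This is a ball of $B^s_{p,q}([0,1]^{d+1})$ for one of its equivalent norms, which we denote by $\|F\|_{\cal B}$.

For $F_\theta\in\Ball(R)$, level $j$ has norm $O(R2^{-j(s-d/p)})$ in $L_p([0,1];C([0,1]^d))$. Hence, when $s>d/p$, the function $F_\theta(t,\cdot)$ is continuous for almost every $t$. The functional $\eta_{F_\theta}$ is then defined on every curve and is bounded uniformly over the ball.

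Let $P_{\rm line}$ be the law of the random line $X(t)=U+tV$, where $U$ and $V$ are independent and uniform on $[\frac18,\frac78]^d$ and $[-\frac1{8d},\frac1{8d}]^d$.

\begin{theorem}\label{thm:low}
Let $1\le p,q\le\infty$, $s>d/p$ and $R>0$. Let the errors be $N(0,\sigma^2)$, $\sigma>0$, and independent of the curves. Then
$$\lim_{c\to0}\ \liminf_{n\to\infty}\ \sup_P\ \inf_{\tilde\eta}\ \sup_{F_0\in\Ball(R)}\mathbb P\big(\Rn\ge c\,\delta_n^2\big)=1,$$
where $\tilde\eta$ ranges over all predictors. The designs may be restricted to those carried by $C^\infty$ curves with Lipschitz constant at most one. If $r=r_1$ and $\kappa=0$, the single design $P_{\rm line}$ suffices.

If instead $0<s<d/p$, the display holds with $\delta_n=1$ and $F_0$ restricted to the smooth members of the ball.
\end{theorem}

The three exponents correspond to three kinds of difficult design. For $r_1$, the curves cross the cube in many directions, and integration along them gains half a derivative. For $r_2$, the model reduces to ordinary regression on $d$ covariates. For $r_3$, all curves oscillate inside one thin tube, and the surface spends its whole norm there.

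Call a predictor linear if it has the form $\tilde\eta(X)=\sum_iw_i(X;X_1,\ldots,X_n)Y_i$. The roughness-regularized predictor of \cite{WR} and the P-spline predictor of \cite{McL} for model (\ref{model}) are linear whenever their tuning does not use the responses.

\begin{theorem}\label{thm:lin}
Let $1\le p<2$, $s>d/p$ and $r'=r-(1/p-1/2)$. With the errors of Theorem \ref{thm:low},
$$\liminf_{n\to\infty}\ n^{\frac{2r'}{2r'+1}}\ \sup_P\ \inf_{\tilde\eta\ {\rm linear}}\ \sup_{F_0\in\Ball(R)}\E\,\Rn>0 .$$
If $r=r_1$, the design $P_{\rm line}$ suffices.
\end{theorem}

Here $0<r'<r$. The theorem is the counterpart for model (\ref{model}) of the known failure of linear smoothers on spatially inhomogeneous classes \cite{DJ}.

\section{An Adaptive Estimate}

Our predictor combines empirical nets, as in \cite{RST17}, with median-of-means comparisons, as in \cite{LM,LL}.

\subsection{Construction}

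We first give a rule for selecting one of $M$ functionals $g_1,\ldots,g_M$ from $N$ observations. Let $m$ be the least odd integer with $m\ge8\log(MN)$. If $m>N$, return $g_1$. Otherwise form $m$ disjoint blocks of size $\lfloor N/m\rfloor$. Let $T(g,g')$ be the median of the block averages of $\{Y-g(X)\}^2-\{Y-g'(X)\}^2$. Return a candidate $g$ that minimizes $\max_{g'}T(g,g')$.

Let $\ell_n=\lceil\log n\rceil$, and write $[g]_B$ for $g$ clipped to $[-B,B]$. Consider all tuples $(s',p',q',B,k)$ such that $s'\in[0,S]$ and $1/p',1/q'\in[0,1]$ are multiples of $1/n$, $B\in\{1,\ldots,\ell_n\}$, and $k\in\{1,\ldots,n\}$. To each tuple attach the class
$${\cal G}=\big\{[\eta_{F_\theta}]_B:\ \|\theta\|_{s',p',q'}\le B,\ \ \theta_j=0\mbox{ for }j>\ell_n^2\big\}.$$
Fix also a continuous kernel $K$. Split the sample into three parts of size $N=\lfloor n/3\rfloor$.
\begin{enumerate}
\item For each tuple, choose $2^k$ members of $\cal G$ that minimize the covering radius of $\cal G$ in the empirical $L_2$ norm of the first part. A measurable choice exists because the parameter set is compact and finite-dimensional.
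\item For each tuple, select one of these $2^k$ members using the second part. On the same part, for $\lambda=1/n,2/n,\ldots,1$, minimize $N^{-1}\sum_i\{Y_i-\eta_F(X_i)\}^2+\lambda\|F\|^2_{{\cal H}(K)}$, and clip the resulting predictors at $\pm\ell_n$.
\item Using the third part, select one of all the predictors produced in step 2. Call it $\widehat\eta_n$.
\end{enumerate}
The procedure does not use $s,p,q,R,\sigma$ or $P$.

\subsection{Rate of convergence}

For a subset $A$ of a normed space and an integer $k\ge0$, let $e_k(A)$ be the infimum of the radii for which $2^k$ balls cover $A$. Put
$${\cal A}=\{\eta_F:F\in\Ball(1)\},\qquad \Delta_k=k^{-r}(\log k)^\kappa .$$

\begin{theorem}\label{thm:ent}
For $1\le p,q\le\infty$ and $s>d/p$,
$$\sup_P\ e_k\big({\cal A},L_2(P)\big)\asymp\Delta_k,\qquad k\ge2 .$$
\end{theorem}

\begin{theorem}\label{thm:up}
In model (\ref{model}), the predictor $\widehat\eta_n$ has the following properties.
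\begin{enumerate}
\item[(a)] For all $1\le p,q\le\infty$, $d/p<s<S$ and $R>0$,
$$\sup_P\ \sup_{F_0\in\Ball(R)}\E\,\Rn=O(\delta_n^2).$$
\item[(b)] For every $R>0$ and every design with $\rho_k=O(k^{-2\alpha})$, $\alpha>1/2$,
$$\sup_{\|F_0\|_{{\cal H}(K)}\le R}\E\,\Rn=O\big(n^{-\frac{2\alpha}{2\alpha+1}}\big).$$
\end{enumerate}
\end{theorem}

Theorems \ref{thm:low} and \ref{thm:up}(a) show that $\delta_n^2$ is the minimax rate, both in expectation and in probability. Part (b) rests on the known bound of \cite{MR}. We include it to show that the guarantee of \cite{WR} is retained. The condition $\alpha>1/2$ is automatic when $\rho_k\asymp k^{-2\alpha}$, because $\sum\rho_k<\infty$.

It matters that (\ref{kurt}) is not assumed. Apply (\ref{kurt}) to $F=h^{-1}1_{[t,t+h]\times A}$, where $A$ is a box with rational corners, and let $h\to0$. By Lebesgue's differentiation theorem, Fubini's theorem and dominated convergence, $\pi=\mathbb P(X(t)\in A)$ satisfies $\pi\le c\pi^2$ for almost every $t$. Every such box therefore has mass $0$ or at least $1/c$. Thus (\ref{kurt}) forces $X(t)$ to take at most $c$ values for almost every $t$.

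\section{Examples}

For a scalar predictor, $d=1$, the theorems give the following rates.
\begin{center}
\begin{tabular}{l|l}
\hline\hline
Class of surfaces & Minimax rate over all designs\\ \hline
$B^2_{p,q}$, all $p,q$ & $n^{-5/7}$\\
Lipschitz, or Sobolev $H^1$ & $n^{-3/5}$\\
H\"older of order $1/2$ & $n^{-1/2}\log n$\\
H\"older of order $s<1/2$ & $n^{-2s/(2s+1)}$\\
$B^{3/2}_{1,\infty}$ & $n^{-2/3}(\log n)^{2/3}$\\
$B^s_{1,q}$, $1<s<3/2$ & $n^{-(2s-1)/(2s)}$\\
\hline\hline
\end{tabular}
\end{center}

The first row includes the thin-plate space $H^2=B^2_{2,2}$ used in the numerical work of \cite{WR}. The upper bound $n^{-5/7}$ holds for every predictor process. It holds over the larger space $B^2_{1,\infty}$, which contains creased surfaces such as $|x-t|$. Under the fixed design $P_{\rm line}$, the matching lower bound already holds over the smaller space $B^2_{\infty,1}$. Under the same design, no linear predictor improves on $n^{-3/5}$ over a ball of $B^2_{1,\infty}$.

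The second row includes $H^1$, which has no reproducing kernel on the square.

\section{Discussion}

The upper bounds use only one geometric fact: the graph of a curve spends time at most $h$ in a cube of side $h$. The lower bounds show that a Lipschitz condition on the curves does not improve the rate.

The rate (\ref{rate}) is a worst case over designs, and a particular design can be easier. Outside the case covered by $P_{\rm line}$, the least favorable designs that we construct depend on $n$. We have not treated the boundary $s=d/p$ or curves observed with error.

The predictor $\widehat\eta_n$ searches over exponentially large nets and is not meant for computation. Least squares with a Besov penalty is a natural convex substitute when $r>1/2$ and the errors are light-tailed. We do not know an efficient procedure with all the guarantees of Theorem \ref{thm:up}.

\section{Proofs}

Constants $c,c_1,c_2,\ldots$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,s,p,q,R,\sigma$, on the wavelets, and on exponents fixed in a statement. Except in the proof of Theorem \ref{thm:up}(b), they never depend on the design.

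\subsection{Proofs of Theorem \ref{thm:low} and Theorem \ref{thm:lin}}

We use a standard criterion. For finitely many smooth, compactly supported functions $G_j$,
\begin{equation}\label{crit}
\|\partial^\beta G_j\|_p\le w_j2^{j(|\beta|-s)}\mbox{ for all }|\beta|\le S
\quad\Longrightarrow\quad\Big\|\sum_jG_j\Big\|_{\cal B}\lesssim\|w\|_q .
\end{equation}
Indeed, by the vanishing moments of the wavelets, the coefficients of $G_j$ satisfy
$2^{l(s-(d+1)/p)}\|\theta_l\|_p\lesssim w_j\min\{2^{(l-j)s},2^{-(l-j)(S-s)}\}$. Young's inequality then gives (\ref{crit}).

Fix the following smooth, compactly supported functions.
\begin{itemize}
\item $\varphi$ on $(0,1)$, with $0\le\varphi\le1$, $|\varphi'|\le4$, and $\varphi=1$ on $[\frac13,\frac23]$.
\item $\chi$ on $(\frac13,\frac23)$, with $\int\chi=1$.
\item $\xi=\partial_1\Xi$, where $\Xi$ is even and supported in $(-\frac12,\frac12)^d$, normalized by $\xi({\bf e}/4)=1$. Here $\bf e$ is the first coordinate vector. Note that $\xi$ is odd.
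\end{itemize}
We write $\eta_\omega$ for $\eta_{F_\omega}$ and $H$ for Hamming distance.

\begin{lemma}\label{lem:pack}
Let $s>d/p$. For every large $k_0$ there are an integer $k\asymp k_0$, a design $P$ on smooth $1$-Lipschitz curves, a set $\Omega\subset\{-1,1\}^k$ with $|\Omega|\ge2^{k-1}$, and smooth functions $F_\omega$, such that for $\omega,\omega'\in\Omega$,
$$\|F_\omega\|_{\cal B}\lesssim1,\qquad\|\eta_\omega\|_P\lesssim\Delta_k,\qquad
\|\eta_\omega-\eta_{\omega'}\|_P^2\gtrsim\Delta_k^2H(\omega,\omega')/k .$$
If $r=r_1$ and $\kappa=0$, one may take $P=P_{\rm line}$.
\end{lemma}

\begin{proof}
In each construction below, the successive values of $k$ tend to infinity with bounded ratios, so $k\asymp k_0$ can be arranged. For $i=1,2,3$ and all $(s,p,q)$, Steps 1 and 2 give a design and a linear family $F_\omega$, $\omega\in\mathbb R^k$, with
\begin{equation}\label{linfam}
\|F_\omega\|_{\cal B}\lesssim k^{-1/p}\|\omega\|_p,\qquad\|\eta_\omega\|_P^2\asymp k^{-2r_i-1}\|\omega\|_2^2 .
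\end{equation}
This proves the lemma when $\kappa=0$. Steps 3 and 4 treat $\kappa>0$.

{\it Step 1: straight lines.} Let $P=P_{\rm line}$ and $h=2^{-j}\le1/4$. Let $x_b$ run over the centers of the dyadic cubes of side $h$ in $[\frac14,\frac34]^d$. For $0\le a<2^j$, put $f_{ab}(t,x)=\chi(t/h-a)\xi((x-x_b)/h)$.

Every line with an admissible slope that meets the support of $f_{ab}$ has its intercept in $[\frac18,\frac78]^d$. A change of variables therefore gives
$$\|\eta_{f_{ab}}\|_P^2=(4/3)^dh^{d+2}\,\E\int_{\mathbb R^d}\Big(\int\chi(t)\xi(u+tV)dt\Big)^2du=c\,h^{d+2}.$$
Here $c>0$, because the integral over $u$ is continuous in $V$ and positive at $V=0$.

Next we use the usual smoothing estimate for the X-ray transform \cite{Nat}. Let $F=\sum\omega_{ab}f_{ab}$, and define $G$ in the same way with $\Xi$ in place of $\xi$, so that $F=h\,\partial_{x_1}G$. The Fourier transform of $u\mapsto\int F(t,u+tv)dt$ is $\widehat F(-v\cdot z,z)$. The density of $V\cdot z$ is $O(1/|z|)$. Hence
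$$\|\eta_F\|_P^2\lesssim\iint\frac{|\widehat F(y,z)|^2}{|z|}\,dy\,dz\le h\iint|\widehat F||\widehat G|\lesssim h\|F\|_2\|G\|_2\lesssim h^{d+2}\|\omega\|_2^2 .$$

The restricted invertibility theorem \cite{BT} states the following. If $M$ unit vectors $u_i$ in a Hilbert space satisfy $\|\sum\omega_iu_i\|\le A\|\omega\|_2$ for all $\omega$, then at least $cM/A^2$ of them satisfy $\|\sum\omega_iu_i\|\ge c\|\omega\|_2$ for all $\omega$, with $c$ universal. We may thus keep $k\asymp h^{-d-1}$ indices on which $\|\eta_F\|_P^2\asymp h^{d+2}\|\omega\|_2^2$. By (\ref{crit}), $F_\omega=h^sF$ satisfies (\ref{linfam}) with $i=1$.

{\it Step 2: oscillating curves.} Let $h=2^{-j}$, and take integers $1\le L\le2^j$ and $1\le M\le2^{jd}$. Let $x_1,\ldots,x_M$ be the centers of distinct dyadic cubes of side $h$ in $[0,1]^d$. With $I$ uniform on $\{1,\ldots,M\}$ and independent random signs $\zeta_a$, define
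$$X(t)=x_I+\frac{h{\bf e}}4\sum_{a=0}^{L-1}\zeta_a\varphi(Lt-a),\qquad
F_\omega(t,x)=A\sum_{a,b}\omega_{ab}\,\chi(Lt-a)\,\xi\Big(\frac{x-x_b}h\Big),$$
where $A=h^s(Mh^d)^{-1/p}$. Each curve is $1$-Lipschitz and stays inside its cube. We have $\eta_\omega(X)=AL^{-1}\sum_a\omega_{aI}\zeta_a$. With $k=LM$, it follows that
\begin{equation}\label{osc}
\|\partial^\beta F_\omega\|_p\lesssim h^{s-|\beta|}k^{-1/p}\|\omega\|_p,\qquad
\|\eta_\omega\|_P^2=\frac{A^2}L\,\frac{\|\omega\|_2^2}k .
\end{equation}
The choices $(L,M)=(1,2^{jd})$ and $(L,M)=(2^j,1)$ give (\ref{linfam}) with $i=2$ and $i=3$, respectively.

{\it Step 3: $p<2$, $s=(d+1)/p-1/2$ and $q>p$.} For $J<j\le2J$, use Step 2 with $L_j=2^j$ and $M_j=2^{2J-j}$. The cubes required have total volume $\sum_jM_j2^{-jd}\le\sum_{j>J}4^{J-j}<1$. Choosing them from largest to smallest, we can make them all disjoint. The surfaces $F^{(j)}$ of one level then vanish on the curves of every other level.

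Each level has $4^J$ coefficients, and $A_jL_j^{-1/2}=(L_jM_j)^{-1/p}=4^{-J/p}$. Let $P$ be the equal mixture of the $J$ designs. Put $k=J4^J$ and $F_\omega=J^{-1/q}\sum_jF^{(j)}_{\omega_j}$. By (\ref{crit}) and (\ref{osc}), $\|F_\omega\|_{\cal B}\lesssim1$ for sign vectors $\omega$. For every $\omega\in\mathbb R^k$,
$$\|\eta_\omega\|_P^2=\big(J^{-1/q}4^{-J/p}\big)^2\|\omega\|_2^2/k .$$
Finally, $J^{-1/q}4^{-J/p}=J^{1/p-1/q}k^{-1/p}\asymp\Delta_k$.

{\it Step 4: $p>2$ and $s=d/2$.} Here the levels must reinforce one another on the same curves. Let $m=2^{Jd}$. For a dyadic cube $Q\subset[0,1]^d$ of side $2^{-j}$ and center $z_Q$, put $\xi_Q(z)=\xi(2^j(z-z_Q))$. For $g\in\{-1,1\}^m$ and independent uniform points $U=(U_1,\ldots,U_m)$ of $[0,1]^d$, define
$$Z_Q=\sum_{i=1}^mg_i\xi_Q(U_i),\qquad
f_{g,U}=\sum_{j=1}^J2^{-jd/2}\sum_{Q\ {\rm of\ side}\ 2^{-j}}{\rm sign}(Z_Q)\,\xi_Q .$$
Then $|f_{g,U}|\lesssim1$.

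Since $\xi$ is odd, the summands of $Z_Q$ are i.i.d.\ and symmetric, with a law that does not depend on $g$. Since $m2^{-jd}\ge1$, we have $\E Z_Q^2\asymp m2^{-jd}$ and $\E Z_Q^4\lesssim(m2^{-jd})^2$. H\"older's inequality gives $\E|Z_Q|\asymp(m2^{-jd})^{1/2}$. By exchangeability, for all $g$ and $i$,
$$\E\{g_if_{g,U}(U_i)\}=\frac1m\sum_{j=1}^J2^{-jd/2}\sum_Q\E|Z_Q|=:\mu\asymp Jm^{-1/2}.$$

Put $L=m^2$, $k=mL^d$ and $h=1/(4\sqrt d\,L)$. Let $y_b$ run over the centers of the $L^d$ dyadic cubes of side $1/L$. Let $U^{ab}$, $0\le a<L$, be independent copies of $U$. For $\omega=(\omega_{bi})\in\{-1,1\}^k$, define $k$ curves and a surface by
\begin{align*}
x_{bi}(t)&=y_b+h\sum_aU^{ab}_i\varphi(Lt-a),\\
F_\omega(t,x)&=J^{-1/q}L^{-d/2}\sum_{a,b}\chi(Lt-a)\,f_{\omega_b,U^{ab}}\Big(\frac{x-y_b}h\Big).
\end{align*}
The curves are $1$-Lipschitz and stay in their cubes. The part of $F_\omega$ coming from level $j$ has derivatives of order $\beta$ bounded by $cJ^{-1/q}(L2^j)^{|\beta|-s}$. Thus $\|F_\omega\|_{\cal B}\lesssim1$ by (\ref{crit}). Moreover,
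$$\omega_{bi}\,\eta_\omega(x_{bi})=J^{-1/q}L^{-d/2}\cdot\frac1L\sum_a\omega_{bi}f_{\omega_b,U^{ab}}(U_i^{ab}).$$

The last average has $L$ bounded independent terms with mean $\mu$. Fix $\omega$. By Hoeffding's inequality, all $k$ averages lie in $[\mu/2,3\mu/2]$, except with probability at most $2ke^{-cm}$. This is below $1/2$ for large $J$, because $k=m^{2d+1}$. Averaging over $\omega$, we find a realization of the $U^{ab}$ for which at least half of the sign vectors have this property.

Let $\Omega$ be the set of these vectors, and let $P$ be uniform on the $k$ curves. Since $J^{-1/q}L^{-d/2}\mu\asymp J^{1-1/q}k^{-1/2}\asymp\Delta_k$, the lemma follows.
\end{proof}

\noindent{\it Proof of Theorem \ref{thm:low}.}
Apply Lemma \ref{lem:pack} with $k\asymp n\delta_n^2$, so that $\Delta_k\asymp\delta_n$. A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{-1,1\}^k$. Hence $\Omega$ has a $k/4$-separated subset $\Omega'$ with $|\Omega'|\ge e^{k/8}/2$.

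For small $a>0$, the functions $aF_\omega$, $\omega\in\Omega'$, belong to $\Ball(R)$. Their functionals are at mutual distance at least $2c_1a\delta_n$. The Kullback--Leibler divergences between the corresponding laws of the sample are $na^2\|\eta_\omega-\eta_{\omega'}\|_P^2/(2\sigma^2)\le c_2a^2k$. By Fano's inequality, every predictor satisfies
$$\max_{\omega\in\Omega'}\mathbb P_\omega\big(\Rn\ge c_1^2a^2\delta_n^2\big)\ge1-\frac{c_2a^2k+\log2}{k/8-\log2}.$$
Let $n\to\infty$ and then $a\to0$.

If $s<d/p$, use Step 2 with $L=1$ and $M=k=n$. For large $j$ we have $h^s(Mh^d)^{-1/p}\ge1$, so the amplitude may be reduced to $A=1$. The same argument then applies with $\delta_n=1$. \qed\\

\noindent{\it Proof of Theorem \ref{thm:lin}.}
Use (\ref{linfam}) with $r_i=r$, and write $\eta_\omega=\omega^Tu$. All eigenvalues of $\Gamma=\E\,u(X)u(X)^T$ are of order $k^{-2r-1}$. Let $\omega$ be uniform on the $2k$ signed coordinate vectors of length $ak^{1/p}$, with $a$ small enough that $F_\omega\in\Ball(R)$. This prior has mean zero and covariance $\tau^2I$, where $\tau^2=a^2k^{2/p-1}$.

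If a linear predictor has finite expected risk at these $2k$ points, its expected risk is a quadratic polynomial in $\omega$. Its average is then unchanged when the prior is replaced by $N(0,\tau^2I)$. It is therefore at least the Gaussian Bayes risk, which by Jensen's inequality satisfies
\begin{align*}
\E\,{\rm tr}\Big[\Gamma\Big(\tau^{-2}I+\sigma^{-2}\sum_iu(X_i)u(X_i)^T\Big)^{-1}\Big]
&\ge{\rm tr}\big[\Gamma(\tau^{-2}I+n\sigma^{-2}\Gamma)^{-1}\big]\\
&\gtrsim\min(k^{-2r'},k/n).
\end{align*}
Take $k\asymp n^{1/(2r'+1)}$. \qed

\subsection{Proof of Theorem \ref{thm:ent}}

The set $\Omega'$ above gives, for large $k$, more than $2^{k/8}$ elements of $\cal A$ at mutual distance at least $c\Delta_k$. Since $e_k$ is nonincreasing, the lower bound follows.

For the upper bound we use three standard facts.
\begin{enumerate}
\item[(E1)] $e_{k+l}(A+A')\le e_k(A)+e_l(A')$. For operators, whose entropy numbers are those of the image of the unit ball, $e_{k+l}(TT')\le e_k(T)e_l(T')$.
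\item[(E2)] (Sudakov's inequality.) If $W$ is the isonormal Gaussian process on a Hilbert space, then $e_k(A)\lesssim(k+1)^{-1/2}\,\E\sup_AW$.
\item[(E3)] For $1\le p<u<\infty$ and $\beta>1/p-1/u$,
$$e_k({\rm id}:\ell_p^M\to\ell_u^M)\lesssim M^{1/u-1/p}\{M/(k+1)\}^\beta .$$
\end{enumerate}
Fact (E3) is a weak form of Sch\"utt's theorem \cite{Sch}. That theorem gives the order $\{k^{-1}\log(1+M/k)\}^{1/p-1/u}$ for $\log M\le k\le M$, and the order $2^{-k/M}M^{1/u-1/p}$ for $k\ge M$.

The first lemma is the usual allocation of bits among levels.

\begin{lemma}\label{lem:sum}
Let $b,\alpha,\tau>0$ with $\tau\ne\alpha$. Suppose that symmetric sets $A_j$ satisfy
\begin{equation}\label{level}
e_k(A_j)\lesssim2^{jb(\tau-\alpha)}(k+1)^{-\tau},\qquad j,k\ge0 .
\end{equation}
For $k\ge1$, let $I=\{j:2^{jb}\le k\}$ if $\tau>\alpha$, and let $I=\{j:2^{jb}>k\}$ if $\tau<\alpha$. Then $e_{ck}(\sum_{j\in I}A_j)\lesssim k^{-\alpha}$ for an integer constant $c$.
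\end{lemma}

\begin{proof}
For $j\in I$, put $z_j=(2^{jb}/k)^{\tau-\alpha}\le1$ and $k_j=\lfloor kz_j^{1/(2\tau)}\rfloor$. Then $e_{k_j}(A_j)\lesssim k^{-\alpha}z_j^{1/2}$. The $z_j$ form a geometric sequence, so $\sum k_j\lesssim k$ and $\sum e_{k_j}(A_j)\lesssim k^{-\alpha}$. Apply (E1), using the center $0$ whenever $k_j=0$.
\end{proof}

The next lemma goes back to Carl \cite{Carl} and to Ball and Pajor \cite{BP}. We include a proof of the form we need.

\begin{lemma}\label{lem:carl}
Let $1\le p\le2$, $\gamma>1-1/p$ and $\alpha=\gamma+1/p-1/2$. If vectors $f_i$ in a Hilbert space satisfy $\|f_i\|\le i^{-\gamma}$, then
$$e_k\Big(\Big\{\sum_i\theta_if_i:\|\theta\|_p\le1\Big\}\Big)\lesssim(k+1)^{-\alpha}.$$
\end{lemma}

\begin{proof}
Let $A_j$ be the corresponding set for the block $M\le i<2M$, where $M=2^j$. Given $\tau>1/2$, choose $p<u<\infty$ with $1/p-1/u<\tau-1/2$, and let $u^*$ be its conjugate exponent. On the image of the unit ball of $\ell_u^M$, the expected supremum of $W$ is $\E\|(W(f_i))_i\|_{u^*}\lesssim M^{1-1/u-\gamma}$.

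Now (E1)--(E3), with $\beta=\tau-1/2$, give $e_{2k}(A_j)\lesssim M^{\tau-\alpha}(k+1)^{-\tau}$. Since $\alpha>1/2$, Lemma \ref{lem:sum} applies with $b=1$ and with $\tau$ on either side of $\alpha$. The whole set is bounded by H\"older's inequality, which covers small $k$.
\end{proof}

Fix an arbitrary design $P$. For a curve $x$, let $\mu_x$ be the image of Lebesgue measure under $t\mapsto(t,x(t))$. Let ${\cal D}_j$ be the partition of $[0,1]^{d+1}$ into dyadic cubes of side $2^{-j}$. Then $\mu_x$ is a probability measure and
\begin{equation}\label{graph}
\mu_x(Q)\le2^{-j},\qquad Q\in{\cal D}_j .
\end{equation}
Put $v_\iota=\eta_{\psi_\iota}$. Each wavelet of level $j$ meets a bounded number of cubes of ${\cal D}_j$, and each cube meets a bounded number of these wavelets. Hence, for every curve $x$,
\begin{equation}\label{v}
\sum_{\iota\in\Lambda_j}|v_\iota(x)|\lesssim1,\qquad
\max_{\iota\in\Lambda_j}|v_\iota(x)|\lesssim2^{-j},\qquad
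\sum_{\iota\in\Lambda_j}v_\iota(x)^2\lesssim2^{-j}.
\end{equation}
Define
$$A_j=A_j^{(p)}=\Big\{\sum_{\iota\in\Lambda_j}\theta_\iota v_\iota:\ \|\theta_j\|_p\le2^{-j(s-(d+1)/p)}\Big\}\subset L_2(P).$$
Then ${\cal A}\subset\sum_jA_j$. H\"older's inequality gives $A_j^{(p)}\subset cA_j^{(u)}$ for $u\le p$. Together with (\ref{v}), it also gives
\begin{equation}\label{sup}
\sup_{f\in A_j}\sup_x|f(x)|\lesssim2^{-j(s-d/p)}.
\end{equation}

\begin{lemma}\label{lem:level}
The sets $A_j$ satisfy (\ref{level}) in each of the following cases:
\begin{enumerate}
\item[(i)] $(b,\alpha)=(d+1,r_1)$ and $\tau>\max(1/2,1/p)$;
\item[(ii)] $(b,\alpha)=(d,r_2)$ and $1/p<\tau<1/2$;
\item[(iii)] $(b,\alpha)=(1,r_3)$ and $1/2<\tau<1/p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{v}), the $i$th largest of the norms $\|v_\iota\|_P$, $\iota\in\Lambda_j$, is at most a constant times
$$a_i=2^{-j/2}\min(2^{-j/2},i^{-1/2}),\qquad i\le|\Lambda_j| .$$
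In case (i) we may assume $p\le2$, since $A_j^{(p)}\subset cA_j^{(2)}$ otherwise. In cases (i) and (iii), put $\gamma=\tau+1/2-1/p$, which exceeds $1-1/p$.

In case (i), $\gamma>1/2$ and $a_i\le2^{-j/2}|\Lambda_j|^{\gamma-1/2}i^{-\gamma}$. In case (iii), $0<\gamma<1/2$ and $a_i\le2^{-j(1-\gamma)}i^{-\gamma}$. Apply Lemma \ref{lem:carl} and multiply by the radius $2^{-j(s-(d+1)/p)}$. The coefficient of $(k+1)^{-\tau}$ is $2^{j((d+1)\tau-s-1/2)}$ in case (i) and $2^{j(\tau-s-1/2+d/p)}$ in case (iii), as claimed.

In case (ii), put $u=1/\tau\in(2,p)$. Split a vector with $\|\theta_j\|_u\le1$ at a threshold $y>0$. By (\ref{v}), the entries of modulus at most $y$ contribute a function bounded by $cy$. The other entries have $\ell_2$ norm at most $y^{1-u/2}$. On the image of the unit ball of $\ell_2$,
\begin{equation}\label{width}
\E\sup W\le\Big(\sum_{\iota\in\Lambda_j}\|v_\iota\|_P^2\Big)^{1/2}\lesssim2^{-j/2}.
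\end{equation}
By (E2), the image of the unit ball of $\ell_u$ therefore has
$$e_k\lesssim y+y^{1-u/2}\{2^j(k+1)\}^{-1/2}.$$
Take $y=\{2^j(k+1)\}^{-\tau}$ and multiply by the radius $2^{-j(s-(d+1)\tau)}$ of $A_j^{(u)}$. This gives $2^{j(d\tau-s)}(k+1)^{-\tau}$.
\end{proof}

On the second critical line, separate bounds for each level lose a logarithm. By (\ref{v}), a single level has $O(y^{-2})$ indices with $2^{j/2}\|v_\iota\|_P>y$. The next lemma shows that the same bound holds for all levels together. It is similar in spirit to the weak-type estimate of \cite{CDPX} for functions of bounded variation.

\begin{lemma}\label{lem:weak}
For every design and every $y>0$,
$$\sum_{j\ge0}\#\{\iota\in\Lambda_j:2^{j/2}\|v_\iota\|_P>y\}\lesssim y^{-2}.$$
\end{lemma}

\begin{proof}
By bounded overlap, it suffices to prove the same bound for the numbers $c_Q=2^{j/2}\{\E\mu_X(Q)^2\}^{1/2}$, $Q\in{\cal D}_j$. Let $\nu=\E\mu_X$. For each cube $Q$, choose a child $Q^{(1)}$ of largest $\nu$-mass. Let $Q^{(i)}$ be the $i$th iterate of this choice, with $Q^{(0)}=Q$, and put $m(Q)=\nu(Q\setminus Q^{(1)})$.

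We first claim that, counting cubes of all sizes,
\begin{equation}\label{branch}
\#\{Q:m(Q)>z\}\le2^{d+1}/z,\qquad z>0 .
\end{equation}
The cubes of mass greater than $2^{-d-1}z$ form a tree, which is finite by (\ref{graph}). Its leaves are disjoint, so there are at most $2^{d+1}/z$ of them. A cube with $m(Q)>z$ has at least two children in this tree. The number of such branching vertices is at most the number of leaves, which proves (\ref{branch}).

Now let $Q\in{\cal D}_j$. By (\ref{graph}), $\mu_x(Q^{(i)})\to0$, so
$$\mu_x(Q)=\sum_{i\ge0}\mu_x\big(Q^{(i)}\setminus Q^{(i+1)}\big).$$
The $i$th term lies in $[0,2^{-j-i}]$ and has mean $m(Q^{(i)})$ under $P$. Minkowski's inequality gives
$$c_Q\le\sum_{i\ge0}2^{-i/2}\,m(Q^{(i)})^{1/2}.$$
Since $\sum_i2^{-i/4}<7$, the inequality $c_Q>y$ forces $m(Q^{(i)})>2^{i/2}y^2/49$ for some $i$. For each $i$, the map $Q\mapsto Q^{(i)}$ is injective. By (\ref{branch}), the number of cubes with $c_Q>y$ is at most $49\cdot2^{d+1}y^{-2}\sum_i2^{-i/2}$.
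\end{proof}

We now prove the upper bound. Since $\cal A$ is bounded by (\ref{sup}), it is enough to show that $e_{ck}({\cal A})\lesssim\Delta_k$ for an integer constant $c$.

{\it Off the critical lines.} The identities $(d+1)r_1=dr_2+1/2=r_3+d/p$ and the condition $s>d/p$ leave three possibilities.
\begin{itemize}
\item $s>\max\{d/2,(d+1)/p-1/2\}$, and $r=r_1>\max(1/2,1/p)$.
\item $p>2$ and $s<d/2$, and $r=r_2\in(1/p,1/2)$.
\item $p<2$ and $s<(d+1)/p-1/2$, and $r=r_3\in(1/2,1/p)$.
\end{itemize}
In each case, the corresponding part of Lemma \ref{lem:level} holds with $\alpha=r$ for values of $\tau$ on both sides of $r$. Two applications of Lemma \ref{lem:sum} cover all levels and give $e_{ck}({\cal A})\lesssim k^{-r}$.

{\it On the critical lines.} Either $r=r_1=r_2=1/2$, in which case we put $b=d$, or $r=r_1=r_3=1/p$, in which case we put $b=1$. By Lemma \ref{lem:sum} and Lemma \ref{lem:level}(i), the levels with $2^{j(d+1)}\le k$ contribute $O(k^{-r})$. By part (ii) or (iii), so do the levels with $2^{jb}>k$. The remaining levels form a set $I$ with $|I|\lesssim\log k$. It remains to cover
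$${\cal A}_I=\Big\{\sum_{j\in I}w_jf_j:\ f_j\in A_j,\ \|w\|_q\le1\Big\}.$$

Suppose that $p>2$ and $s=d/2$, and put $W_j=\sup_{A_j}W$. From $A_j\subset cA_j^{(2)}$ and (\ref{width}), we get $\E W_j\lesssim1$. The variance of a Gaussian supremum is at most the largest individual variance. So (\ref{sup}) gives $\E|W_j-\E W_j|\lesssim2^{-j(s-d/p)}$. With $q^*$ conjugate to $q$,
$$\E\sup_{{\cal A}_I}W=\E\|(W_j)_{j\in I}\|_{q^*}\le\|(\E W_j)_{j\in I}\|_{q^*}+\sum_j\E|W_j-\E W_j|\lesssim(\log k)^{1-1/q}.$$
Now (E2) gives $e_k({\cal A}_I)\lesssim\Delta_k$.

Suppose finally that $p<2$ and $s=(d+1)/p-1/2$. The radius in the definition of $A_j$ is then $2^{j/2}$. By H\"older's inequality,
$${\cal A}_I\subset|I|^{(1/p-1/q)_+}\Big\{\sum_{j\in I}\sum_{\iota\in\Lambda_j}\theta_\iota2^{j/2}v_\iota:\ \|\theta\|_p\le1\Big\}.$$
By Lemma \ref{lem:weak}, the $i$th largest of the norms $\|2^{j/2}v_\iota\|_P$ is $O(i^{-1/2})$. Lemma \ref{lem:carl}, with $\gamma=1/2>1-1/p$, gives $e_k({\cal A}_I)\lesssim(\log k)^\kappa k^{-1/p}=\Delta_k$. \qed

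\subsection{Proof of Theorem \ref{thm:up}}

We first record the standard guarantee for the selection rule.

\begin{lemma}\label{lem:sel}
Suppose that $\eta_0,g_1,\ldots,g_M$ are fixed and bounded by $B$, and that $N\ge2$. The functional $\widehat g$ selected by the rule of Section 3.1 satisfies, with $c$ universal,
$$\E\|\widehat g-\eta_0\|_P^2\le4\min_l\|g_l-\eta_0\|_P^2+c\,(B^2+\sigma^2)\frac{\log(MN)}N .$$
\end{lemma}

\begin{proof}
Put $D(g)=\|g-\eta_0\|_P^2\le4B^2$, and let $g^*$ be the candidate minimizing $D$. The claim is trivial if $m>N$. Otherwise put $b=\lfloor N/m\rfloor$ and $v=16B^2+4\sigma^2$. The variable
$$(Y-g)^2-(Y-g^*)^2=(g-g^*)(g+g^*-2\eta_0-2\epsilon)$$
has mean $D(g)-D(g^*)$. Its second moment is at most $v\|g-g^*\|_P^2\le4vD(g)$.

By Chebyshev's inequality, each block average is within $4\{vD(g)/b\}^{1/2}\le D(g)/2+8v/b$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the same holds for the median with probability at least $1-e^{-m/8}$. Hence, with probability at least $1-1/N$,
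$$T(g,g^*)\ge D(g)/2-D(g^*)-8v/b\qquad\mbox{for all candidates }g .$$
Since $T$ is antisymmetric, on this event
$$D(\widehat g)/2-D(g^*)-8v/b\le\max_gT(\widehat g,g)\le\max_gT(g^*,g)\le D(g^*)+8v/b .$$
Thus $D(\widehat g)\le4D(g^*)+32v/b$. The complementary event contributes at most $4B^2/N$.
\end{proof}

\noindent{\it Proof of (a).}
Fix an integer $B\ge2R$ that bounds $|\eta_F|$ for all $F\in\Ball(R)$, and let $n$ be large. Take a tuple with this $B$, with $k=\lceil n\delta_n^2\rceil$, and with each of $s',1/p',1/q'$ within $1/n$ of $s,1/p,1/q$. On sequences supported on the levels $j\le\ell_n^2$, the norms $\|\cdot\|_{s,p,q}$ and $\|\cdot\|_{s',p',q'}$ differ by a factor of at most $\exp(c\ell_n^2/n)\le2$.

This has two consequences. First, $\cal G$ contains the functional $g_0$ obtained by truncating the expansion of $F_0$ at level $\ell_n^2$, and $\sup|g_0-\eta_0|\le1/n$ by (\ref{sup}). Second, ${\cal G}\subset\{[f]_B:f\in2B{\cal A}\}$. Clipping is a contraction and $\Delta_k\asymp\delta_n$. By Theorem \ref{thm:ent}, under every design, $\cal G$ is therefore covered by $2^k$ balls of radius $c_1\delta_n$ with centers in $\cal G$.

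This applies in particular to empirical measures. So the net of step 1 contains a member $g$ with $\|g-g_0\|_N\le c_1\delta_n$, where $\|\cdot\|_N$ is the empirical norm of the first part.

Theorem 11.2 of \cite{GKKW} states that, for a class $\cal F$ of functions bounded by $B'$,
$$\mathbb P\big(\exists f\in{\cal F}:\|f\|_P>2\|f\|_N+\varepsilon\big)\le3\,\E{\cal N}\big(\sqrt2\,\varepsilon/24\big)\exp\Big(-\frac{N\varepsilon^2}{288B'^2}\Big).$$
Here $\cal N$ is the covering number of $\cal F$ in the empirical $L_2$ norm of $2N$ observations. We apply it to ${\cal F}={\cal G}-g_0$, whose members are functions of the finite vector of the $v_\iota(X)$ with level at most $\ell_n^2$. Take $B'=2B$ and $\varepsilon=c_2\delta_n$. For $c_2$ large, the right side is at most
$$3\cdot2^k\exp\{-Nc_2^2\delta_n^2/(1152B^2)\}\le1/n .$$
The best member of the net thus has expected excess risk $O(\delta_n^2)$.

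Apply Lemma \ref{lem:sel} to step 2, conditionally on the first part. The predictor selected for our tuple has expected excess risk $O(\delta_n^2+(k+\log n)/n)=O(\delta_n^2)$. Step 3 has polynomially many candidates, all bounded by $\ell_n$. A second application of Lemma \ref{lem:sel} gives
$$\E\,\Rn\lesssim\delta_n^2+(\log n)^3/n\lesssim\delta_n^2 .$$

\noindent{\it Proof of (b).}
We have $\eta_F(X)=\langle F,\Phi(X)\rangle_{{\cal H}(K)}$ and $\|\Phi(X)\|^2_{{\cal H}(K)}\le\|K\|_\infty$. Theorem 1 of \cite{MR}, in its Hilbert space form, bounds the expected excess risk of the regularized predictor of step 2 by
$$\Big(1+\frac{\|K\|_\infty}{\lambda N}\Big)^2\Big\{\lambda\|F_0\|^2_{{\cal H}(K)}+\frac{\sigma^2}N\sum_k\frac{\rho_k}{\rho_k+\lambda}\Big\}.$$
The sum is $O(\lambda^{-1/(2\alpha)})$. The grid contains a value $\lambda\asymp n^{-2\alpha/(2\alpha+1)}$, for which the whole expression is $O(n^{-2\alpha/(2\alpha+1)})$. For large $n$ we have $|\eta_0|\le\ell_n$, so clipping does not increase the risk. By Lemma \ref{lem:sel}, step 3 multiplies this bound by at most four and adds $O((\log n)^3/n)$. \qed

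\end{document}
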